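# Learning Same/Not-Same over an Open Dictionary using the Line-up Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A face verifier must compare images of people it has never seen. We determine which classes of same/not-same rules can be learned for this task, with no assumption on the distribution. A class is learnable if and only if two dimensions are finite. The first governs recognition of a closed set of identities. The second, which we call the line-up dimension, is the largest $D$ for which the class can match some $D$ probes to some $D$ references in all $D!$ ways. Finite VC dimension is not necessary. At line-up dimension $D$, the worst-case number of training pairs needed for excess error $\epsilon$ is $\epsilon^{-(D+2)}$, up to logarithms and factors independent of $\epsilon$. Thus the dimension appears in the exponent, whereas in binary and multiclass learning the exponent never exceeds two. The proof also gives a Sauer–Shelah lemma for permutations that is tight up to a factor $2^{O(m)}$ on $m$ points.

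## 1 Introduction

A verification system is trained on pairs of images of the same person. It obtains "not-same" pairs by crossing images of different pairs, and it is tested on new people. Tadmor, Wexler, Rosenwein, Shalev-Shwartz and Shashua [16] trained such a system on all pairs in a batch, with false rejects and false accepts weighted equally. They also argued that the task is harder than multiclass learning: on a fixed training set, zero pair loss implies zero multiclass loss, and a three-point example refutes the converse. This leaves open when verification can be learned at all, and how much harder it is.

Earlier theory falls into three groups. The first bounds the number of classes [3], or the VC or Rademacher complexity of the similarity functions [1, 17]. Such conditions are sufficient for learning. The second characterizes learning and uniform convergence for functions of pairs, when error is measured on two independent points [8, 12]. Over an open dictionary, two independent images almost never show the same person, so always answering "not-same" is nearly perfect by that measure. The third characterizes multiclass learning with infinitely many labels [5]. There the learner must name the class, which a verifier need not do.

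We give a necessary and sufficient condition for learning a verifier, to our knowledge the first. Verification is learnable exactly when closed-set recognition is learnable and the class has no arbitrarily large *line-ups*. A line-up is a large version of the example of [16]. That example is therefore, in essence, the only obstacle that an open dictionary adds.

The main technical contribution is a covering of the class by few *envelopes* on the grid of all pairs in a batch. It replaces uniform convergence, which can fail for learnable classes. The construction uses the method of hypergraph containers [2, 6, 14], and gives the optimal exponent $D+2$.

## 2 Learning a Verifier

Let $X$ be a countable set of images. A *rule* is a symmetric function $h:X\times X\to\{0,1\}$, identified with the set of pairs it accepts. One example is $h(x,y)=1[\|f_w(x)-f_w(y)\|^2<\theta]$. Another is a *partition* of $X$ into identities, which accepts the pairs lying in a common part.

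The "same" pairs come from an unknown distribution $P$ on $X\times X$. The "not-same" pairs come from the product $Q$ of its marginals, as in [1]. A *verifier* is a function $A:X\times X\to[0,1]$, giving the probability of acceptance. Write $P(A)$ and $Q(A)$ for its expectations. Its loss is the sum of the two error rates:

$$L(A)=1-P(A)+Q(A).$$

A learner receives $n$ independent pairs from $P$ and returns a verifier. For a nonempty class $\mathcal H$ of rules, let $n_{\mathcal H}(\epsilon)$ be the least $n$ for which some learner satisfies

$$\mathbb E\,L(A)\le\inf_{h\in\mathcal H}L(h)+\epsilon\qquad\text{for every }P.$$

The class is *learnable* if $n_{\mathcal H}(\epsilon)<\infty$ for all $\epsilon>0$.

**Definition 1 (slice dimension).** $v(\mathcal H)=\sup_x \mathrm{VCdim}\{h(x,\cdot):h\in\mathcal H\}$.

This is the dimension used in [8, 12]. Recognizing a fixed list of enrolled references $x_1,\dots,x_k$ means learning the functions $h(x_i,\cdot)$. Hence $v(\mathcal H)<\infty$ says exactly that closed-set recognition is PAC learnable, uniformly over lists of a given length.

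**Definition 2 (line-up dimension).** A permutation $\pi$ of $[m]$ is *realized* on images $x_1,\dots,x_m,y_1,\dots,y_m$ if some $h\in\mathcal H$ satisfies $h(x_i,y_j)=1[j=\pi(i)]$ for all $i,j$. The images form a *line-up* of size $m$ if all $m!$ permutations are realized. $D(\mathcal H)$ is the supremum of the sizes of line-ups.

The next claim evaluates these dimensions for the two surrogates discussed in [16], multiclass separability and the triplet condition of [15]. It also shows why the learner must be allowed to leave $\mathcal H$.

**Claim 1.**

- Let $X$ be an infinite orthonormal set, and let $\mathcal H$ consist of all partitions into parts of size at most two. Every member is linearly multiclass separable with constant margin, and $v(\mathcal H)=1$, but $D(\mathcal H)=\infty$.
- Fix any metric $\rho$ on $X$. Let $\mathcal H$ consist of all partitions such that $\rho(x,x')<\rho(x,y)$ whenever $x'$ is in the part of $x$ and $y$ is not. Then $v(\mathcal H),D(\mathcal H)\le1$, although the VC dimension of $\mathcal H$ can be infinite.
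- There is a class with $v(\mathcal H)=D(\mathcal H)=1$ for which every learner that returns a member of $\mathcal H$ has worst-case excess loss at least $1/2$, for every $n$.

**Proof.** For the first class, give each identity the sum of its members as its weight vector, as in [16]. A slice contains $x$ and at most one other point, so $v(\mathcal H)=1$. Any $2m$ distinct points form a line-up.

For the second class, the slices at $x$ are balls centered at $x$, so they are nested. A line-up of size two would require both $\rho(x_1,y_1)<\rho(x_1,y_2)$ and its reverse. On $X=\bigcup_i\{3i,3i+1\}\subset\mathbb R$, the pairs $(3i,3i+1)$ are shattered.

For the third, take infinitely many disjoint triples $\{a_i,b_i,c_i\}$, and all partitions that join each $a_i$ to exactly one of $b_i,c_i$ and join nothing else. Again $v(\mathcal H)=1$. A line-up of size two would need four distinct points in one triple. Choose $h$ at random, and let $P$ be uniform on the pairs formed by $a_i$ and its partner, $i\le m$. Then $L(h)=1/m$, while the learner rejects each unseen pair with probability $1/2$. Let $m\to\infty$. ∎

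## 3 The Line-up Characterization

Throughout, $c_0$, $C_0$ and the constants in $O(\cdot)$ are positive and absolute.

**Theorem 1.** *A class $\mathcal H$ is learnable if and only if $v(\mathcal H)$ and $D(\mathcal H)$ are finite. More precisely:*

- *If either is infinite, then $n_{\mathcal H}(\epsilon)=\infty$ for every $\epsilon<1/8$.*
- *If $v(\mathcal H)\le v$ and $D(\mathcal H)\le D$ for integers $v,D\ge1$, then for every $\epsilon\in(0,1)$,*
$$n_{\mathcal H}(\epsilon)\le K\ln^4K,\qquad K=v^2\,(C_0/\epsilon)^{D+2}.$$
- *For every $D\ge1$ there is a class of partitions with $v(\mathcal H)\le1$ and $D(\mathcal H)\le D$ such that, for every $\epsilon\le c_0$,*
$$n_{\mathcal H}(\epsilon)\ge\frac{(c_0/\epsilon)^{D+2}}{\ln^2(1/\epsilon)}.$$

The proof is in Appendix A. The last bound holds even when some rule in $\mathcal H$ accepts every "same" pair.

Verification is thus harder than closed-set recognition in two ways. It can be impossible when $v=1$. When it is possible, it can require an arbitrarily high power of $1/\epsilon$, still with $v=1$. On the other hand, any class that can be learned to excess loss $1/9$ can be learned at a polynomial rate.

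Individual classes can be much easier than the worst case. For partitions, the following quantity determines the sample complexity class by class.

**Definition 3 (line-up dimension at scale $\gamma$).** Let $\Pi(m)$ be the largest number of permutations of $[m]$ realized on a single choice of images. For $\gamma\in(0,1]$, let $D_\gamma=\sup\{m:\Pi(m)\ge\gamma^m m!\}$.

**Theorem 2.** *Let $\mathcal H$ be a class of partitions with $v(\mathcal H)\le v$, where $v\ge1$. Let $C_1=24000$ and $\epsilon\le1/C_1$.*

- *If $D_{C_1\epsilon}\ge1/\epsilon$, then $n_{\mathcal H}(\epsilon)\ge D_{C_1\epsilon}/\big(4C_1\epsilon\ln^2(1/\epsilon)\big)$.*
- *$n_{\mathcal H}(\epsilon)=O(K\ln^2K)$, where $K=vD_{\epsilon/300}/\epsilon+v^2/\epsilon^3$.*

The proof is in Appendix B. The exponent in Theorem 1 is explained by a counting result, proved in Appendix C. Call a family of permutations of $[m]$ *$t$-free* if there are no two $t$-sets such that all $t!$ bijections from the first to the second are restrictions of its members.

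**Theorem 3.** *For all $t\ge2$ and $m\ge1$, the largest size $f(m,t)$ of a $t$-free family satisfies*

$$\big(e^{-1}m^{-1/t}\big)^m\le\frac{f(m,t)}{m!}\le\big(2^{20}m^{-1/t}\big)^m .$$

The case $t=2$ is, up to the constants, Cibulka's theorem on reverse-free permutations [7]. Taking $t=D+1$ gives $D_\gamma\le(2^{20}/\gamma)^{D+1}$. Theorem 2 accounts for the remaining factor $1/\epsilon$.

## 4 The Envelope Learner

Lists of $M$ probes and $M$ references form a *grid* $[M]^2$ of *cells*. A rule determines a *pattern*, the set of cells it accepts. The *density* of a set of cells is its size divided by $M^2$.

Let $\gamma\le1/4$ be a power of $1/2$, let $N\ge\gamma^{-3}$, and put $M=2N+1$. Say that $\mathcal H$ *has envelopes* at $(\gamma,N)$ if the following holds for every $g\in\mathcal H$ and every $M\times M$ grid of images. There is a family $\mathcal E$ of at most $2^{\gamma N}$ sets of cells, each of density at most $4\gamma$, such that every pattern $h\setminus g$, $h\in\mathcal H$, of density at most $\gamma$ lies inside a member of $\mathcal E$.

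Fix one such family for each $g$ and each grid, and delete the cells of $g$ from its members. The learner has three steps, which use separate data.

1. **Coarse rules.** Draw $\log_2(1/\gamma)$ independent $m\times m$ grids, with rows and columns sampled independently from the two marginals. Here $m=O((v/\gamma)\ln(v/\gamma))$. For each grid and each pattern of $\mathcal H$ on it, put one rule with that pattern into a list $\mathcal N$.

2. **Sparse corrections.** Store $N$ "same" pairs, $N$ unpaired probes and $N$ unpaired references, using $3N$ training pairs. For $g\in\mathcal N$, define $A'_g(x,y)$ as the acceptance probability of the following procedure.
   - Add $x$ to the $2N$ stored probes and $y$ to the $2N$ stored references. Shuffle the two lists independently, and take the family $\mathcal E$ of the resulting grid.
   - Let $z_1,\dots,z_N$ be the cells of the stored pairs. Draw $\tau$ uniformly from $\{0,\dots,N\}$, and give $E\in\mathcal E$ the weight $2^{|E\cap\{z_1,\dots,z_\tau\}|}$.
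   - If the envelopes containing the test cell carry a fraction $q$ of the weight, accept with probability $\log_2(1+q)$.

   Since $A'_g$ vanishes on $g$, the sum $A_g=g+A'_g$ is a verifier.

3. **Validation.** Return the $A_g$ with the smallest empirical loss on fresh pairs.

Inserting the test pair into the grid is familiar from conformal inference; see [10] for its use in verification with a fixed score. The logarithmic acceptance rule follows the idea of Vovk's aggregating strategies [18].

**Lemma 1.** *If $v(\mathcal H)\le v$, $v\ge1$, and $\mathcal H$ has envelopes at $(\gamma,N)$, then*

$$n_{\mathcal H}(30\gamma)\le3N+O\big(v^2\gamma^{-3}\ln^2(v/\gamma)\big).$$

Appendix A proves the lemma and constructs the envelopes.

## 5 Summary

Learning same/not-same requires what closed-set recognition requires, and in addition a finite line-up dimension. Nothing else is needed. The line-up dimension also fixes the worst-case exponent of the sample complexity. These results are statistical: the envelope learner is not computationally efficient, and we have not determined the optimal logarithmic factors or the optimal dependence on $v$.

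## A Appendix: Proof of Theorem 1

For $t\ge2$ and $u\in(0,1]$, write $s(u)=(2^{11}/u)^t$.

**Infinite line-up dimension.** Take a line-up of size $m>n$ and a uniform permutation $\pi$. Let $P$ be uniform on the pairs $(x_i,y_{\pi(i)})$. Then $Q$ is uniform on the grid, and some rule has loss $1/m$.

Given the sample, the unseen rows and columns form an $m'\times m'$ subgrid with $m'\ge m-n$. Each of its cells has posterior expected $P$-mass $1/(mm')\ge1/m^2$, and $Q$-mass $1/m^2$. It therefore contributes at least $1/m^2$ to the expected loss, whatever the verifier does. So $\mathbb E\,L(A)\ge(1-n/m)^2$. Let $m\to\infty$.

**Infinite slice dimension.** Suppose the slice at $x$ shatters $y_1,\dots,y_m$. For $\sigma\in\{0,1\}^m$ choose $h_\sigma$ with $h_\sigma(x,y_i)=\sigma_i$. By symmetry of $h_\sigma$,

$$|\sigma_i-\sigma_j|\le|\sigma_i-h_\sigma(y_j,y_i)|+|\sigma_j-h_\sigma(y_i,y_j)|.$$

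Averaging over uniform $i,j,\sigma$ gives a fixed $x'=y_j$ with

$$\mathbb E_{i,\sigma}|\sigma_i-h_\sigma(x',y_i)|\ge\tfrac14(1-1/m).$$

Let $P_\sigma$ draw $i$ uniformly, and output $(x,y_i)$ if $\sigma_i=1$ and $(x',y_i)$ otherwise. Let $Q'$ be uniform on $\{x,x'\}\times\{y_1,\dots,y_m\}$. Its total variation distance from the product of the marginals of $P_\sigma$ has mean at most $1/(2\sqrt m)$. For every $A$,

$$P_\sigma(A)-Q'(A)=\frac1m\sum_i\big(\sigma_i-\tfrac12\big)\big(A(x,y_i)-A(x',y_i)\big).$$

For $A=h_\sigma$ the mean of this expression is at least $\frac18(1-1/m)$. For a learner it is at most $n/(2m)$, because unsampled indices contribute zero in expectation. As $m\to\infty$, the resulting lower bound on the excess loss tends to $1/8$.

**The upper bound.** Let $t=D+1$, and let $\gamma\in(\epsilon/60,\epsilon/30]$ be a power of $1/2$. Call a family of patterns *$(v,t)$-bounded* if its restriction to each row and each column has VC dimension at most $v$, and it has no line-up of size $t$. The patterns of $\mathcal H$ on any grid are $(v,t)$-bounded.

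Removing a fixed set $g$ from every pattern preserves this property. It cannot increase a VC dimension. Also, every cell of a line-up of the patterns $h\setminus g$ lies outside $g$, so it is a line-up of the original patterns too.

Put $K_0=v^2s(\gamma)/\gamma$, so that $K_0\ge v^2\gamma^{-3}$. By Lemma 2 below, $\mathcal H$ has envelopes at $(\gamma,N)$ for some $N=O(K_0\ln^4K_0)$. Lemma 1 gives the stated bound.

**Tightness.** Let $t=D+1$. For each $m$ take new points $a_{m,1},\dots,a_{m,m},b_{m,1},\dots,b_{m,m}$ and a largest $t$-free family $\mathcal F_m$. For each $\pi\in\mathcal F_m$, put into $\mathcal H$ the partition that joins $a_{m,i}$ to $b_{m,\pi(i)}$ for all $i$ and leaves all other points single. Clearly $v(\mathcal H)\le1$.

In a line-up of size $t\ge2$, each pair $(x_i,y_j)$ is accepted by some rule and rejected by another. So for a single $m$, all the $x_i$ are $a$-points and all the $y_j$ are $b$-points, or the reverse. This contradicts $t$-freeness, and hence $D(\mathcal H)\le D$.

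Theorem 3 gives $D_\gamma\ge\lfloor(e\gamma)^{-t}\rfloor$. For $\gamma=C_1\epsilon$ this is at least $1/\epsilon$ once $\epsilon$ is below an absolute constant. The first part of Theorem 2 completes the proof. ∎

**Proof of Lemma 1.** Fix $h\in\mathcal H$. Choose $m$ so that the expectation in Lemma 3 is at most $\gamma/8$. By Markov's inequality, each grid of Step 1 supplies a rule $g$ with $Q(g\triangle h)\le\gamma/4$ with probability at least $1/2$. So $\mathcal N$ contains such a $g$ with probability at least $1-\gamma$. Condition on Step 1, fix this $g$, and put $f=h\setminus g$.

Suppose first that the test pair is drawn from $Q$. The $N+1$ unpaired probes are exchangeable, and so, separately, are the $N+1$ unpaired references. Given the shuffled grid, the cells $z_1,\dots,z_N$ and $\tau$, the test cell is therefore uniform on an $(N+1)\times(N+1)$ subgrid. Thus $\mathbb E\,q\le4\gamma M^2/(N+1)^2\le16\gamma$. Since $\log_2(1+q)\le\frac32q$,

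$$\mathbb E\,Q(A'_g)\le24\gamma.$$

Now draw the test pair from $P$, and call its cell $z_{N+1}$. Given the shuffled grid, the cells $z_1,\dots,z_{N+1}$ are exchangeable. Let $\Phi_\tau=\sum_{E\in\mathcal E}2^{|E\cap\{z_1,\dots,z_\tau\}|}$. At time $\tau$ we may replace the test cell by $z_{\tau+1}$, for which $1+q=\Phi_{\tau+1}/\Phi_\tau$. The average over $\tau$ telescopes:

$$\mathbb E\,P(A'_g)=\frac{\mathbb E\log_2(\Phi_{N+1}/\Phi_0)}{N+1}\ge\frac{\mathbb E\max_E|E\cap\{z_1,\dots,z_{N+1}\}|}{N+1}-\gamma .$$

Whenever the pattern of $f$ has density at most $\gamma$, it lies in an envelope. So the right side is at least $P(f)-\Pr[\text{density of }f>\gamma]-\gamma$.

To bound this probability, view the unshuffled lists as $M$ independent pairs $(x_i,y_i)$. Let $U$ be the average of $f(x_i,y_j)$ over $i\ne j$. Then $\mathbb E\,U=Q(f)\le\gamma/4$. Each term shares an index with at most $4M$ terms, and each covariance is at most $Q(f)$. Hence $\mathrm{Var}\,U\le\gamma/(2N)$. The density is at most $U+1/M\le U+\gamma/4$. By Chebyshev's inequality it exceeds $\gamma$ with probability at most $2/(\gamma N)\le\gamma$.

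Using $P(g)+P(f)\ge P(h)$, we obtain

$$\mathbb E\,L(A_g)\le1-P(g)-P(f)+2\gamma+Q(g)+24\gamma\le L(h)+27\gamma .$$

Failure of Step 1 adds at most $2\gamma$. By Lemma 3, $\ln|\mathcal N|=O(v^2\gamma^{-1}\ln^2(v/\gamma))$. By Hoeffding's inequality and a union bound, validation on $O(\gamma^{-2}\ln(2|\mathcal N|))$ pairs from each of $P$ and $Q$ adds at most $\gamma$ in expectation. A pair from $Q$ costs two pairs from $P$. ∎

A *matching* is a set of cells in distinct rows and distinct columns. It is an *induced matching* of $h$ if it equals the intersection of $h$ with the subgrid it spans. The induced matchings of the members of a family form a down-closed family. The last step of the next proof is the minimax and majority argument of [13].

**Lemma 2.** *Let $\mathcal G$ be a $(v,t)$-bounded family on $[M]^2$. Let $\gamma$ be a power of $1/2$ with $s=s(\gamma)\le M$. There are $\exp(O(v^2s\ln^4(vM)))$ sets of density at most $4\gamma$ such that every member of $\mathcal G$ of density at most $\gamma$ lies in one of them.*

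**Proof.** Discard the members of density above $\gamma$. Let $k=\lceil8(s\ln M+1)\rceil$. Choose $m=O(vk\ln(vk))$ so that the expectation in Lemma 3 is at most $1/(24k)$. For every list of $m$ rows and $m$ columns, and every trace of $\mathcal G$ on them, fix a representative $g\in\mathcal G$. There are at most $M^{2m}(m+1)^{vm}$ representatives.

For each representative $g$, the family $\{h\setminus g:h\in\mathcal G\}$ has no line-up of size $t$. By Lemma 4(b), there is a family $\mathcal C_g$ of at most $M^s$ sets of density at most $\gamma$, such that each induced matching of any $h\setminus g$ lies in one of them. Let $\mathcal B$ consist of all the sets $g\cup C$ with $C\in\mathcal C_g$. These have density at most $2\gamma$, and $\ln|\mathcal B|=O(v^2s\ln^3(vM))$.

Fix a nonempty $h\in\mathcal G$ and a distribution $w$ on its cells, with marginals $w_1,w_2$. We claim that some member of $\mathcal B$ has $w$-mass at least $2/3$. By Lemma 3, some representative $g$ satisfies

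$$(w_1\times w_2)(h\setminus g)\le1/(24k).$$

Draw $k$ independent cells $(a_i,b_i)$ from $w$. Call $i$ *bad* if $(a_i,b_j)\in h\setminus g$ for some $j\ne i$. Each index is bad with probability at most $1/24$. So with probability at least $1/2$ there are at most $k/12$ bad indices.

The draws that are neither bad nor in $g$ form an induced matching of $h\setminus g$. Indeed, their cross cells avoid $h\setminus g$, which also forces their rows and their columns to be distinct. Hence, with probability at least $1/2$, some $g\cup C$ with $C\in\mathcal C_g$ contains at least $11k/12$ draws. By Hoeffding's inequality, the probability that the empirical mass of any of these sets exceeds its $w$-mass by $1/4$ is at most $M^se^{-k/8}<1/2$. This proves the claim.

By the minimax theorem, some distribution on $\mathcal B$ covers each cell of $h$ with probability at least $2/3$. Draw $r=\lceil18\ln(2M^2)\rceil$ sets from it. By Hoeffding's inequality, with probability at least $1-M^2e^{-r/18}\ge1/2$, every cell of $h$ lies in more than half of them. The majority of any $r$ members of $\mathcal B$ has density at most $4\gamma$. These at most $|\mathcal B|^r$ majorities are the required sets. ∎

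The next lemma is a relative-error form of the slice-by-slice argument of [8, 12].

**Lemma 3.** *Let $\mathcal G$ be a family of subsets of a product of two countable sets, with VC dimension at most $v\ge1$ on each row and column. Fix $h\in\mathcal G$. Draw $m\ge2$ rows from $\mu$ and $m$ columns from $\nu$, independently. Then $\mathcal G$ has at most $(m+1)^{vm}$ traces on the resulting grid, and*

$$\mathbb E\sup\{(\mu\times\nu)(g\triangle h): g\in\mathcal G\text{ has the same trace as }h\}=O(v\ln m/m).$$

**Proof.** The count is Sauer's lemma applied to each row. For a class of sets of VC dimension at most $v$, the relative deviation inequality [4, Theorem 5.1] states that

$$\Pr\big[\exists Y:\ \nu(Y)-\hat\nu(Y)>\xi\sqrt{\nu(Y)}\big]\le4(2m+1)^ve^{-m\xi^2/4},$$

where $\hat\nu$ is the empirical measure. Outside this event, $\nu(Y)-2\hat\nu(Y)\le\xi^2$ for all $Y$. Integrating gives $\mathbb E\sup_Y(\nu(Y)-2\hat\nu(Y))=O(v\ln m/m)$.

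If $f=g\triangle h$ vanishes on the grid, then

$$(\mu\times\nu)(f)=\big[(\mu\times\nu)(f)-2(\mu\times\hat\nu)(f)\big]+2\big[(\mu\times\hat\nu)(f)-2(\hat\mu\times\hat\nu)(f)\big].$$

The family $\{g\triangle h:g\in\mathcal G\}$ has the same row and column dimensions as $\mathcal G$. Apply the preceding bound to each row in the first bracket, and to each sampled column in the second. ∎

**Lemma 4.** *Let $\mathcal J$ be a nonempty down-closed family of subsets of $[M]^2$. Suppose every $t\times t$ subgrid has a perfect matching outside $\mathcal J$.*

*(a) Let $s(u)\le M$, and let $V$ have density at most $u$. Every $J\in\mathcal J$ with $J\subseteq V$ has a subset $S$ with $|S|\le s(u)$ and $J\subseteq C(S)$, where $C(S)$ is determined by $V$ and $S$ and has density at most $u/2$.*

*(b) Let $\gamma$ be a power of $1/2$ with $s(\gamma)\le M$. There are at most $M^{s(\gamma)}$ sets of density at most $\gamma$ such that each member of $\mathcal J$ lies in one of them.*

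**Proof.** Put

$$\kappa=4(4/u)^t,\qquad p=\frac{8t^3\kappa}{uM^2},\qquad\delta=\frac1{64t^3}.$$

Since $4096t^6\le2^{9t}$, we have $1024t^6\kappa\le s(u)\le M$. In particular $p\le1/2$ and $M\ge4t^2\kappa$. Apply Lemma 6 to the members of $\mathcal J$ inside $V$. Its part (a) gives $S\subseteq J\subseteq C(S)$ with

$$|S|\le2p|V|/\delta\le1024t^6\kappa\le s(u).$$

Suppose that $C=C(S)$ has density above $u/2$, so $p|C|\ge4t^3\kappa$. Lemma 5, at density $u/2$, gives a random $t\times t$ subgrid of $C$. Fix a perfect matching outside $\mathcal J$ in each subgrid. Let $F$ be the resulting random matching and $F'$ an independent copy. Summing over the nonempty subsets of $F$ gives

$$\Delta:=\mathbb E\big[p^{-|F\cap F'|}\,1[F\cap F'\ne\emptyset]\big]\le\sum_{j\ge1}\Big(\frac tp\Big)^j\frac{4t^2}{|C|}\Big(\frac{2t^2\kappa}{|C|}\Big)^{j-1}\le\frac{8t^3}{p|C|}.$$

Let $R$ contain each cell independently with probability $p$. Janson's inequality [9] states that for any finite list of sets $F_i$, repetitions allowed,

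$$\Pr[R\text{ contains no }F_i]\le\exp\left(-\frac{\big(\sum_ip^{|F_i|}\big)^2}{2\sum_{i,j:\,F_i\cap F_j\ne\emptyset}p^{|F_i\cup F_j|}}\right),$$

where the double sum is over ordered pairs and includes $i=j$. The law of $F$ is rational, so $F$ is a uniform entry of such a list. Consequently

$$\Pr[R\cap C\in\mathcal J]\le e^{-1/(2\Delta)}\le e^{-p|C|/(16t^3)}.$$

Lemma 6(c) bounds the same probability below by $e^{-p|C|/(32t^3)}$. This contradiction proves (a).

For (b), start from the whole grid and apply (a) with $u=1,\frac12,\dots,2\gamma$. Each round has at most $(M^2+1)^{s(u)}\le M^{3s(u)}$ outcomes. The values $s(u)$ sum to at most $s(\gamma)/3$. ∎

The next lemma is a weighted version of the double counting in [11].

**Lemma 5.** *Let $V\subseteq[M]^2$ have density at least $u$. Put $\kappa=4(2/u)^t$ and assume $M\ge4t^2\kappa$. There is a random $t\times t$ subgrid $B\subseteq V$, with rational law, such that every matching $J$ of size $j\ge1$ satisfies*

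$$\Pr[J\subseteq B]\le\frac{4t^2}{|V|}\Big(\frac{2t^2\kappa}{|V|}\Big)^{j-1}.$$

**Proof.** Let $d=|V|/(2M)\ge uM/2$. The rows containing at least $d$ cells of $V$ contain at least $|V|/2$ cells in total. Draw one of these rows, $a_1$, with probability proportional to its number of cells. Draw $b_1,\dots,b_t$ independently and uniformly from the columns of its cells. Given $b=(b_1,\dots,b_t)$, draw $a_2,\dots,a_t$ independently from the conditional law of $a_1$. All cells $(a_i,b_{i'})$ lie in $V$. The joint law is invariant under permuting the rows and, separately, the columns.

Any given value of $(a_1,b_1,\dots,b_j)$ has probability at most $2d^{1-j}/|V|=d^{-j}/M$. Call $b$ *typical* if it has probability at least $M^{-t}/4$. Given a typical $b$, each row has conditional probability at most $4M^td^{-t}/M\le\kappa/M$.

The probability that $b$ is not typical is at most $1/4$. Two columns coincide with probability at most $t^2/(2d)\le1/8$. Given a typical $b$, two rows coincide with probability at most $t^2\kappa/(2M)\le1/8$. Condition on none of these events occurring, which has probability at least $1/2$, and let $B$ be the subgrid obtained.

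There are at most $t^{2j}$ ways to place the rows and columns of $J$ among the draws. By symmetry,

$$\Pr[J\subseteq B]\le2t^{2j}\cdot\frac{2d^{1-j}}{|V|}\cdot\Big(\frac\kappa M\Big)^{j-1},$$

which is the claimed bound. ∎

The last lemma is a variant of Theorem B and Proposition 2.2 of Campos and Samotij [6]. We give a proof because we also need bounds in terms of the generating function $Z$.

**Lemma 6.** *Let $\mathcal J$ be a nonempty down-closed family on a finite set $V$. Let $p\in(0,1/2]$ and $\delta\in(0,1)$, and let $R$ contain each element of $V$ independently with probability $p$. Define*

$$Z(\lambda)=\sum_{J\in\mathcal J}\lambda^{|J|},\qquad W(S)=\Pr[S\cup R\in\mathcal J],$$

$$C(S)=\{z\in V:W(S\cup\{z\})\ge(1-\delta)W(S)\}.$$

*(a) If $S\in\mathcal J$ is built from $\emptyset$ by adding, at each step, an element outside $C$ of the current set, then $|S|\le\delta^{-1}\ln Z(2p)$. In particular, every $J\in\mathcal J$ lies in $C(S)$ for some $S\subseteq J$ obeying this bound.*

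*(b) For $S\in\mathcal J$, we have $(1-\delta)p|C(S)|\le\ln Z(6p)$.*

*(c) For $S\in\mathcal J$, we have $\Pr[R\cap C(S)\in\mathcal J]\ge e^{-2\delta p|C(S)|}$.*

**Proof.** We have $W(\emptyset)\le(1-p)^{|V|}Z(2p)$, and $W(S)\ge(1-p)^{|V|}$ for $S\in\mathcal J$. Each step multiplies $W$ by less than $e^{-\delta}$. This bounds $|S|$. Since $S\subseteq C(S)$, adding elements of $J$ for as long as possible gives the rest of (a).

Let $R'$ have the law of $R$ conditioned on $S\cup R\in\mathcal J$. Then $R'\in\mathcal J$, and $\Pr[R'=J]\le(2p)^{|J|}$. For $z\in C(S)$,

$$\Pr[z\in R']=pW(S\cup\{z\})/W(S)\ge(1-\delta)p.$$

Hence $(1-\delta)p|C(S)|\le\mathbb E|R'|\le\ln\mathbb E\,e^{|R'|}\le\ln Z(6p)$, which is (b).

For (c), reveal $R'\cap C(S)$ one element at a time. Let $q_z$ be the probability that $z\in R'$ given the past. Since $\mathcal J$ is down-closed, $q_z\le p$. By convexity, the binary relative entropy satisfies

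$$\mathrm{kl}(q_z\|p)\le(1-q_z/p)\,\mathrm{kl}(0\|p)\le2(p-q_z).$$

By the chain rule, the relative entropy of $R'\cap C(S)$ with respect to $R\cap C(S)$ is at most $2\delta p|C(S)|$. It is also at least $-\ln\Pr[R\cap C(S)\in\mathcal J]$, because $R'\cap C(S)$ always belongs to $\mathcal J$. ∎

## B Appendix: Proof of Theorem 2

**The lower bound.** Put $\gamma=C_1\epsilon$, $\ell=\ln(e/\gamma)$ and $\omega=\gamma\ell\le1$. Take any $m\ge1/\epsilon$ and images on which a family $\mathcal F$ of at least $\gamma^mm!$ permutations is realized. Draw $\pi$ uniformly from $\mathcal F$. The distribution $P$ draws $i$ uniformly from $[m]$ and outputs:

- $(x_i,x_i)$ or $(y_i,y_i)$, each with probability $(1-\omega)/2$;
- $(x_i,y_{\pi(i)})$ or $(y_{\pi(i)},x_i)$, each with probability $\omega/2$.

Both marginals are uniform on the list of $2m$ images. On this list, a partition realizing $\pi$ has parts $\{x_i,y_{\pi(i)}\}$. It accepts every "same" pair and has loss $1/m\le\epsilon$.

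Let $n\le m/(4\omega\ell)$. Condition on the indices and the types of the $n$ draws, which are independent of $\pi$. With probability at least $1/2$, at most $m/(2\ell)$ draws are of the second kind. In that case Lemma 7 applies to $A(x_i,y_j)$, and the conditional expected loss is at least $\omega\alpha/2+\beta/4\ge\gamma/4000$.

Hence $\mathbb E\,L(A)\ge\gamma/8000=3\epsilon$, and the excess loss exceeds $\epsilon$. So $n_{\mathcal H}(\epsilon)\ge m/(4\gamma\ell^2)$. Finally, $\ell\le\ln(1/\epsilon)$.

**The upper bound.** Let $\gamma\in(\epsilon/60,\epsilon/30]$ be a power of $1/2$. Put $\eta=\gamma/5$ and $m=D_\eta$. Then $1\le m\le D_{\epsilon/300}$, and we may assume that $m$ is finite. Let $N$ be a sufficiently large constant multiple of $K\ln^2K$, rounded up, and let $M=2N+1$.

Fix an $M\times M$ grid and let $\mathcal J$ be the family of induced matchings of the patterns of $\mathcal H$. For every $k$ we have $\Pi(k)\le\eta^{k-m}k!$. Therefore

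$$Z(\lambda)\le\sum_k\binom Mk^2\Pi(k)\lambda^k\le\eta^{-m}e^{\eta\lambda M^2}.$$

Apply Lemma 6 with $\delta=1/2$ and $p=m\ln(1/\eta)/(\eta M^2)\le1/2$. Part (b) shows that every $C(S)$ has density at most $14\eta\le3\gamma$.

The pattern of a partition $h$ is a union of *blocks*, one per identity. These are subgrids with disjoint rows and disjoint columns. Start from $S=\emptyset$. As long as possible, add a cell of $h$ that lies outside $C(S)$ and whose block does not meet $S$. The set $S$ remains an induced matching of $h$, so Lemma 6(a) gives $|S|\le6m\ln(1/\eta)$.

At the end, $h$ lies in the union of $C(S)$ and the blocks that meet $S$. Remove the cells of $g$ from this union. If $h\setminus g$ has density at most $\gamma$, the result contains $h\setminus g$ and has density at most $4\gamma$.

A block is determined by the row and the column of $h$ through any one of its cells. By Sauer's lemma, each of these has at most $(M+1)^v$ possibilities. So for fixed $g$, the number of sets obtained is $\exp(O(vm\ln(1/\eta)\ln M))\le2^{\gamma N}$. Thus $\mathcal H$ has envelopes at $(\gamma,N)$, and Lemma 1 applies. ∎

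**Lemma 7.** *Let $\gamma\in(0,1]$ and $\ell=\ln(e/\gamma)$. Let $\pi$ be uniform on a family of at least $\gamma^mm!$ permutations of $[m]$. Fix $T\subseteq[m]$ with $|T|\le m/(2\ell)$. Let $A:[m]^2\to[0,1]$ depend only on $\pi|_T$ and independent randomness. For independent uniform $i,j\in[m]$, put $\alpha=1-\mathbb E\,A(i,\pi(i))$ and $\beta=\mathbb E\,A(i,j)$. Then $\gamma\ell\alpha+\beta\ge\gamma/1000$.*

**Proof.** We may assume $\alpha<1/(4\ell)$. Let $\alpha',\beta'$ be the same quantities with $i$ uniform outside $T$. Then $\alpha'\le2\alpha$ and $\beta'\le2\beta$. By subadditivity of entropy and $m!\ge(m/e)^m$,

$$\sum_{i\notin T}H(\pi(i)\mid\pi|_T)\ge H(\pi)-|T|\ln m\ge(m-|T|)\ln m-m\ell .$$

So for $i$ uniform outside $T$, the relative entropy of $(\pi|_T,i,\pi(i))$ with respect to $(\pi|_T,i,j)$ is at most $m\ell/(m-|T|)\le\ell+1$. By data processing,

$$(1-\alpha')\ln(1/\beta')-\ln2\le\ell+1 .$$

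Hence $\ln(1/\beta')\le(\ell+2)(1+1/\ell)\le\ell+5$. This gives $\beta\ge\gamma/(2e^6)\ge\gamma/1000$. ∎

## C Appendix: Proof of Theorem 3

Identify a permutation with its set of cells in $[m]^2$.

**The upper bound.** Let $\mathcal F$ be nonempty and $t$-free. The family $\mathcal J$ of all subsets of its members satisfies the hypothesis of Lemma 4, with $M=m$. Let $r\ge0$ be the least integer with $s(2^{-r})>m$. Then $2^{-r}<2^{11}m^{-1/t}$. Put $\lambda=2^r/m$, and let

$$Z_i=\max_{V\text{ of density}\,\le\,2^{-i}}\ \sum_{J\in\mathcal J,\ J\subseteq V}\lambda^{|J|}.$$

Summing over all subsets of $V$ gives $Z_r\le\exp(\lambda2^{-r}m^2)=e^m$.

Let $i=r-j$ with $1\le j\le r$. Then $s_i:=s(2^{-i})\le4^{1-j}m$. Lemma 4(a) splits each $J\subseteq V$ into a set $S$ of size at most $s_i$ and a member $J\setminus S$ of $\mathcal J$ inside $C(S)$. Moreover,

$$\sum_{S\subseteq V,\ |S|\le s_i}\lambda^{|S|}\le4^{js_i}(1+4^{-j}\lambda)^{|V|}\le\exp\big((j4^{1-j}\ln4+2^{-j})m\big).$$

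So $Z_i$ is at most $Z_{i+1}$ times this quantity. Since $\sum_{j\ge1}j4^{1-j}=16/9$, we obtain $|\mathcal F|\lambda^m\le Z_0\le e^{5m}$. Therefore

$$|\mathcal F|\le(e^52^{-r}m)^m\le(e^62^{-r})^m\,m!\le\big(2^{20}m^{-1/t}\big)^m\,m!.$$

**The lower bound.** For $m<t$ every family is $t$-free, so assume $m\ge t$. Let $G$ contain each cell independently with probability $q=m^{-1/t}$. Let $\mathcal F$ consist of the permutations $\pi\subseteq G$ for which no $t$-set $T$ satisfies $T\times\pi(T)\subseteq G$.

This family is $t$-free. If all bijections from $T$ to $T'$ occurred in it, then $T\times T'\subseteq G$, and all those permutations would have been excluded.

Condition on $\pi\subseteq G$. Each event $T\times\pi(T)\not\subseteq G$ is decreasing in the remaining cells, and has probability $1-q^{t^2-t}=1-m^{1-t}$. By Harris's inequality, decreasing events in a product space are positively correlated. So all these events hold together with probability at least

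$$(1-m^{1-t})^{\binom mt}\ge e^{-2m/t!}\ge e^{-m}.$$

Thus $\mathbb E|\mathcal F|\ge m!\,(q/e)^m$, and some choice of $G$ attains this size. ∎
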